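\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Stability versus Polynomial Latency in\\ Distributed Transactional Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic distributed schedulers in the queue-based model of transactional memory of Busch, Chlebus, Kowalski, and Poudel.
There are $n$ processors and $m$ objects, a transaction accesses at most $k$ objects, and an adversary generates transactions with rate $\rho$ and burstiness component~$b$.
Processors learn about each other only from commits and aborts.
The known scheduler is stable at rates below $\frac1{6k}$, but its bounds on queues and latency are proportional to the number $P$ of possible transaction types, which is exponential in~$k$.
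We show that this factor is unavoidable in systems with $m=kn$ and $b=2n$.
For every fixed $k$ and every fixed $\rho>0$, any deterministic scheduler can be forced to hold $P/\mathrm{polylog}\,n$ transactions in one queue.
If $\rho\ge 400/k^2$ and $n\ge k^4$, it can be forced to hold $n^{k/8}$.
Conversely, for all $n$, $m$, $k$ and known $b$, there is a deterministic scheduler with latency $O(bk^2\log^2 n)$ at a rate $\Omega(1/(k^2\log^2 n))$.
So in the systems above, with $k^4\le n\le k^{O(1)}$, polynomial latency ends at rate $k^{-2+o(1)}$, although stability extends to rates of order~$1/k$.
A second scheduler shows that in these systems, for fixed $k$ and $\frac{\log\log n}{\log n}\ll\rho\ll1$, the optimal queue size and latency are $P^{1\pm o(1)}$.

\medskip\noindent
\textbf{Key words:} Transactional memory, adversarial model, deterministic distributed scheduler, queue size, latency, lower bound.
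\end{abstract}

\section{Introduction}

We investigate how long transactions have to wait when processors coordinate only by invoking them and observing whether they abort.

Busch, Chlebus, Kowalski, and Poudel~\cite{BCKP} introduced an adversarial model of transactional memory with $m$ shared objects, in which a transaction accesses at most $k$ of them.
They gave two deterministic schedulers that are stable at generation rates of order $\max\{1/k,1/\sqrt m\}$, and showed that this order is optimal for centralized scheduling.
Their centralized scheduler has latency at most $8bk$, where $b$ is the burstiness component.
Their distributed scheduler, for $n$ processors with private queues, is stable at rates below $\frac1{6k}$, subject to a mild condition on the size of the system.
Its latency bound is
\[
12\,b\,n^5m^2\,P\cdot\min\{k,\lceil\sqrt m\rceil\},
\qquad\text{where}\quad P=\sum_{i=1}^k\binom mi
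\]
is the number of sets of objects that a transaction may access.
These sets are called \emph{types}.

The factor $P$ has a simple origin.
The distributed scheduler waits until a processor has collected many transactions of one type, so that the cost of announcing the type is shared among them.
This looks like a feature of one design.
A transaction is to be executed only once, and there is no apparent reason to wait for copies of it.
We ask whether the factor $P$ can be removed, and up to what rate polynomial latency is possible.

\paragraph{The contributions.}

We show that the factor $P$ is inherent.
Call a system \emph{balanced} if $m=kn$ and $b=2n$.
In a balanced system, $n^k\le P\le(en)^k$.
Our lower bounds are proved for general parameters, and we describe them here for balanced systems.

First, every deterministic distributed scheduler lets some queue reach $P/(k\ln n)^{O(k/\rho)}$ (Theorem~\ref{thm:every}).
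For fixed $k$, this is $P/\mathrm{polylog}\,n$ at every constant rate, however small.
So a processor must be prepared to store nearly as many transactions as there are types.

Second, if $\rho\ge400/k^2$ and $n\ge k^4$, then some queue reaches $n^{k/8}$.
At rates of order $1/k$, there are balanced systems in which queues reach $2^{\Omega(n)}=2^{\Omega(\sqrt m)}$ (Theorem~\ref{thm:guards} and Corollary~\ref{cor:exp}).

Third, we give a scheduler with queues of size $4b$ and latency $O(bk^2\log^2n)$ at a rate $\Omega(1/(k^2\log^2n))$, for any $n$, $m$, and $k$ (Theorem~\ref{thm:poly}).
Thus balanced systems with $k^4\le n\le k^{O(1)}$ have two different thresholds.
Stability is possible up to rates of order $1/k$, but polynomial latency only up to $k^{-2+o(1)}$.

Fourth, we give a scheduler that nearly meets the first lower bound.
For fixed $k$ and $\frac{\log\log n}{\log n}\ll\rho\ll1$, it shows that the optimal queue size and latency in balanced systems are $P^{1\pm o(1)}$ (Theorem~\ref{thm:block} and Corollary~\ref{cor:tight}).
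Table~\ref{tab:summary} collects the bounds.

The lower bounds allow unlimited local computation and memory, and they hold even if every commit is announced to all processors.
They do require determinism and a large burstiness component, and they assume that no messages are passed through the contents of objects.
We do not settle the case of constant~$b$.
Our schedulers know $b$ and use hash functions whose existence we prove by the probabilistic method.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
Rate & Queue size & Where\\
\hline\hline
any $\rho>0$ & at least $P/(k\ln n)^{O(k/\rho)}$, for $n\ge3$ & Section~\ref{sec:every}\\
\hline
$\rho\ge400/k^2$ & at least $n^{k/8}$, for $n\ge k^4$ & Section~\ref{sec:guards}\\
\hline
$\rho\le c_1/(k^2\lg^2n)$ & at most $4b$ & Section~\ref{sec:poly}\\
\hline
$\rho\le c_2/(sk)$ & $O(k^2n^{1/s}P\log^3n)$ & Section~\ref{sec:block}\\
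\hline
$\rho<1/(6k)$ & $O(bn^5m^3P)$ & \cite{BCKP}\\
\hline
\end{tabular}
\caption{\label{tab:summary}
Queue sizes of deterministic distributed schedulers in balanced systems.
Here $c_1,c_2>0$ are absolute constants and $s$ is any positive integer.}
\end{table}

\paragraph{Related work.}

Adversarial queuing originates with Borodin et al.~\cite{BKRSW}.
For packet routing, Andrews et al.~\cite{AFGZ} replaced exponential delay bounds by polynomial ones with a deterministic distributed protocol.
Our results rule out such an improvement of the scheduler in~\cite{BCKP}.
We know of no earlier superpolynomial lower bound on queues in the range of rates where that scheduler is stable.
Adhikari et al.~\cite{ABK24,ABK25} carried the model over to blockchain sharding and obtained polynomial latency at rates of order $1/k$, in a setting where shards exchange messages.
Chlebus et al.~\cite{CKR} studied queue sizes on a single multiple-access channel at rate~$1$.
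Cholvi et al.~\cite{CGJK} used selectors to obtain stability on an unknown but fixed conflict graph, whereas here every new transaction brings its own conflicts.
Shah et al.~\cite{STT} showed that low delay is unattainable for efficient network schedulers under complexity assumptions.
Our bounds are unconditional.

The lower bounds use the rectangle method of communication complexity.
An invocation resembles a query to a set-disjointness oracle, and Impagliazzo and Williams~\cite{IW} used large rectangles under product distributions against protocols with such oracles.
Nisan~\cite{Nisan} proved an exponential communication bound for the related one-shot problem of set packing.
Lemma~\ref{lem:random} uses the passage to a spread link from Alweiss et al.~\cite{ALWZ}, followed by a standard second-moment estimate.
The guards of Section~\ref{sec:preliminaries} are the set system in \cite[Lemma~1]{BCKP}.

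Lemma~\ref{lem:hash} is a variant of the standard random construction of lossless expanders; see~\cite{CRVW}.
Deterministic scheduling by repeatedly completing half of the remaining jobs goes back to Koml\'os and Greenberg~\cite{KG}.
Haeupler et al.~\cite{HPRSZ} used it for local routing over a polynomial-size set of possible paths.
Batching by time intervals and forming blocks of one type come from~\cite{BCKP}.

\section{Technical Preliminaries}
\label{sec:preliminaries}

A system has $n\ge2$ processors, named $1,\dots,n$, and $m$ objects.
Time is divided into globally numbered rounds.
The \emph{type} of a transaction is a nonempty set of at most $k$ objects.
A transaction is generated at a processor, receives the next serial number of that processor, and remains in its queue until it commits.
We write $[j]=\{1,\dots,j\}$ and $\lg=\log_2$.

\paragraph{Scheduling transactions.}

In each round, a processor either pauses or invokes one transaction from its queue.
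The transaction \emph{commits} if its type is disjoint from the types of all other transactions invoked in the round.
Otherwise it \emph{aborts} and stays in the queue.

All schedulers in this paper are deterministic and distributed.
The action of a processor is determined by its name, the round number, the types and generation times of its own transactions so far, and the outcomes of its earlier invocations.
A scheduler may depend arbitrarily on $n,m,k,\rho,b$.
The \emph{record} of an execution lists all its commits, each with its round, processor, serial number, and type.
In the lower bounds we also let every processor see the record of the earlier rounds.

\paragraph{Adversaries and performance metrics.}

Objects and processors are called \emph{resources}.
A transaction \emph{uses} its processor and the objects in its type.
The \emph{load} of a set of transactions is the largest number of them that use one resource.
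Let $0<\rho\le1$ and let $b$ be a positive integer.
An adversary of type $(\rho,b)$ ensures that the transactions generated in any $t$ consecutive rounds have load at most $\rho t+b$.

The \emph{queue size} of a scheduler is the supremum, over all executions against this adversary, of the number of transactions pending at one processor.
Its \emph{latency} is the supremum of the time from the generation of a transaction to its commit.
A processor commits at most one transaction per round, so queue size $Q$ implies latency at least $Q-1$.

Upper bounds reduce to a static problem, by the milestone argument of~\cite{BCKP}.

\begin{proposition}\label{prop:batch}
Suppose a distributed procedure, started by all processors together, commits any set of transactions of load at most $\Delta$ in $T$ rounds.
If $\rho T+b\le\Delta$, then there is a scheduler with queue size at most $2\Delta$ and latency at most $2T$.
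\end{proposition}

\begin{proof}
Divide time into intervals of $T$ rounds.
In each interval, apply the procedure to the transactions generated in the preceding one, which have load at most $\Delta$.
Every pending transaction then comes from the current or the preceding interval.
\end{proof}

\paragraph{The hard inputs.}

Throughout the lower bounds, let
\[
q=\min\{n,\lfloor m/k\rfloor,\lfloor b/2\rfloor\}
\qquad\text{and}\qquad D=\lceil2/\rho\rceil .
\]
In a balanced system, $q=n$.
Only the processors in $[q]$ will receive transactions.

Fix an integer $g$ with $1\le g\le\min\{k,q\}$ and put $r=k-g+1$.
Partition $[q]$ into $G=\lceil q/g\rceil\le2q/g$ \emph{groups} of size at most~$g$.
Give each pair of processors in the same group an object of its own, called a \emph{guard} of both.
Identify $rq$ further objects with $[r]\times[q]$.
This takes at most $kq\le m$ objects in all.

At a processor $v$, a word $x\in[q]^r$ stands for the type consisting of the objects $(1,x_1),\dots,(r,x_r)$ and all guards of~$v$.
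This type has at most $k$ objects.
A \emph{bundle} is a sequence of $q$ words whose $i$th letters form a permutation of $[q]$, for each $i\in[r]$.
There are $(q!)^r$ bundles.

An \emph{input of a processor} is a sequence of $E$ bundles, generated in rounds $1,\,1+qD,\,1+2qD,\dots$.
An \emph{input} specifies such a sequence for each processor in $[q]$.
We follow the execution for $T=EqD$ rounds.
The transactions generated in one round have load at most $2q$.
Those generated in $t$ consecutive rounds therefore have load at most $2q(t/(qD)+1)\le\rho t+b$.
So every input is available to the adversary.

\paragraph{Boxes.}

A \emph{box} is a nonempty set of inputs of the form $X=X_1\times\dots\times X_q$, where $X_v$ is a set of inputs of processor~$v$.
The \emph{loss} in passing to a sub-box $X'\subseteq X$ is $\ln(|X|/|X'|)$.
Losses add up over successive restrictions.
If we split a box into at most $j$ boxes and keep the largest, the loss is at most $\ln j$.

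Fix a scheduler.
A box is \emph{$t$-settled} if all its inputs produce the same record in the first $t$ rounds.
On a $(t-1)$-settled box, \emph{the action of $v$ in round $t$ depends only on the input of~$v$}.
This follows by induction on rounds, because an invocation aborts exactly when it is missing from the record.
We write $Y_v$ for the type that $v$ invokes in round $t$, with $Y_v=\emptyset$ if $v$ pauses.
Thus $Y_v$ is a function on $X_v$.
The serial numbers pending at $v$ in round $t$ are the same throughout the box.

The next proposition says that a scheduler with bounded queues must eventually pin down almost the whole input.

\begin{proposition}\label{prop:count}
Consider a scheduler with finite queue size $Q$, and a continuous concave function $\varphi$ on the real interval $[0,q]$.
Suppose that, for all $E$ and $t\le T$, every $(t-1)$-settled box has a $t$-settled sub-box with loss at most $\varphi(c)$, where $c$ is the number of commits in round $t$ on this sub-box.
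Then
\[
\frac qD\, r\ln\frac qe\;\le\;\varphi\Bigl(\frac qD\Bigr).
\]
\end{proposition}

\begin{proof}
Start from the box of all $(q!)^{rEq}$ inputs and apply the assumption for $t=1,\dots,T$.
Let $c_t$ be the number of commits in round $t$, and let $\bar c$ be the average of the $c_t$.
In the final box, the record determines the types of all but at most $Q$ transactions of each processor, and the serial numbers of the exceptions.
So this box has at most $q^{rQq}$ inputs.
By concavity,
\[
rEq\ln(q!)-rQq\ln q\;\le\;\sum_{t=1}^T\varphi(c_t)\;\le\;T\varphi(\bar c).
\]
Of the $Eq^2$ transactions, at most $qQ$ have not committed, so $\bar c\to q/D$ as $E\to\infty$.
Divide by $T=EqD$, pass to the limit, and use $\ln(q!)\ge q\ln(q/e)$.
\end{proof}

\section{A Lower Bound for Every Rate}
\label{sec:every}

In this section $q\ge3$ and $g=1$.
There are no guards, $r=k$, and $kq$ objects are in use.

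A transaction carries about $k\ln q$ units of information, and a processor has only $D$ rounds per transaction.
We show that a round can be settled with a loss of $O(k\log(k\log q))$ per processor, plus $\ln Q$ per commit.
The term $\ln Q$ then has to account for nearly all the information.

The obvious way to force an abort is to fix an object common to two transactions.
That may lose $\ln q$ per processor, which is too much.
Instead we steer all the undetermined objects into one small random set, and pay $O(\log q)$ only for each member of this set.
Put
\[
\eta=\frac1{k\ln q}<1 .
\]

\begin{lemma}\label{lem:random}
Let $Y$ be a random set of at most $k$ objects that takes at most $2q^k$ values.
For a set $R$ of objects, let $\mu(R)=\max_U\Pr[Y\setminus R=U]$.
If $R$ contains each object independently with probability $\eta$, then
\[
\E_R\ln\frac1{\mu(R)}\le4k\ln\frac1\eta+9 .
\]
\end{lemma}

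\begin{proof}
Let $J$ be maximal under inclusion among the sets with $\Pr[J\subseteq Y]\ge\eta^{3|J|}$.
The empty set has this property, so $J$ exists, and $|J|\le k$.
Let $Z$ be distributed as $Y\setminus J$ conditioned on $J\subseteq Y$.
By maximality, $\Pr[S\subseteq Z]\le\eta^{3|S|}$ for every set~$S$.

Define $W(R)=\E_Z\bigl[\eta^{-|Z|}\mathbf 1\{Z\subseteq R\}\bigr]$.
Then $\E_RW=1$.
With $Z'$ an independent copy of $Z$,
\[
\E_RW^2=\E\,\eta^{-|Z\cap Z'|}
\le\E_Z\sum_{S\subseteq Z}\eta^{-|S|}\Pr[S\subseteq Z']
\le(1+\eta^2)^k\le e^\eta\le1+2\eta ,
\]
where we used $k\eta\le1$.
By Chebyshev's inequality, $W<\frac12$ with probability at most $8\eta$.

Suppose $R$ satisfies $W(R)\ge\frac12$.
Then $\Pr[Z\subseteq R]\ge\eta^k/2$, and so
\[
\mu(R)\ge\Pr[Y\setminus R=J\setminus R]\ge\Pr[J\subseteq Y]\cdot\Pr[Z\subseteq R]\ge\eta^{4k}/2 .
\]
For every $R$ we have $\mu(R)\ge1/(2q^k)$.
Hence the expectation is at most $\ln2+4k\ln\frac1\eta+8\eta k\ln q$, and the last term equals~$8$.
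\end{proof}

\begin{lemma}\label{lem:round-every}
For a scheduler with finite queue size $Q$, the assumption of Proposition~\ref{prop:count} holds with
\[
\varphi(c)=c\ln Q+q\Bigl(4k\ln\frac1\eta+11\Bigr).
\]
\end{lemma}

\begin{proof}
Let $X$ be a $(t-1)$-settled box.
With the uniform distribution on $X_v$, the set $Y_v$ takes at most $q^k+1$ values.
Let $\mu_v$ be its function from Lemma~\ref{lem:random}.
The random set $R$ satisfies $\E\,[2|R|\ln q]=2\eta kq\ln q=2q$.
So we can fix a set $R$ with
\begin{equation}\label{eq:R}
\sum_{v\in[q]}\ln\frac1{\mu_v(R)}+2|R|\ln q\;\le\;q\Bigl(4k\ln\frac1\eta+11\Bigr).
\end{equation}
We restrict the box in three steps.

\emph{Step 1.}
For each $v$, keep the inputs in $X_v$ on which $Y_v\setminus R$ takes its most frequent value.

\emph{Step 2.}
Process the objects $o\in R$ one at a time.
Classify the inputs of the current box by the list of the two smallest processors $v$ with $o\in Y_v$, or of all such processors if there are fewer than two.
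There are at most $1+q+\binom q2\le q^2$ lists.
Each list prescribes, for some processors $v$, whether $o\in Y_v$, and imposes no other condition.
So each nonempty class is a box.
Keep the largest one.

The loss in these two steps is at most the left side of~\eqref{eq:R}.
For every object, it is now the same throughout the box whether exactly one set $Y_v$ contains it, and if so, which one.
Step~1 ensures this outside $R$, and Step~2 inside~$R$.
Therefore the set $U_v=Y_v\setminus\bigcup_{u\ne v}Y_u$ is constant on the box.
Every invoked type has exactly $k$ objects, so $v$ commits if and only if $|U_v|=k$, and then the committed type is~$U_v$.
Thus the committing processors and their types are constant on the box.

\emph{Step 3.}
For each of the $c$ committing processors, fix the most frequent serial number of the invoked transaction.
There are at most $Q$ pending serial numbers, so the loss is at most $c\ln Q$.
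The resulting box is $t$-settled.
\end{proof}

\begin{theorem}\label{thm:every}
Let $q=\min\{n,\lfloor m/k\rfloor,\lfloor b/2\rfloor\}\ge3$ and $D=\lceil2/\rho\rceil$.
Against an adversary of type $(\rho,b)$, every deterministic distributed scheduler has queue size
\[
Q\;\ge\;\left(\frac{q}{e\,(16k\ln q)^{4D}}\right)^{k}.
\]
In a balanced system, this gives $Q\ge P/(k\ln n)^{O(k/\rho)}$.
\end{theorem}

\begin{proof}
We may assume that $Q$ is finite.
Combine Proposition~\ref{prop:count} with Lemma~\ref{lem:round-every} and divide by $q/D$ to obtain
\[
k\ln\frac qe\le\ln Q+D\bigl(4k\ln(k\ln q)+11\bigr).
\]
The first claim follows because $11\le4k\ln16$.
The second follows from $q=n$ and $P\le(en)^k$.
\end{proof}

\section{A Lower Bound for Rates above $1/k^2$}
\label{sec:guards}

Theorem~\ref{thm:every} says nothing about rates of order $1/k$ when the system has size polynomial in~$k$.
A processor then has time to invoke each transaction about $k$ times.
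Guards take this advantage away.
If one member of a group is certain to invoke and abort, then no member of the group can commit.
So we pay for aborts once per group rather than once per processor.

In this section $g$ is arbitrary.
We use the convention $0\cdot\ln(q/0)=0$.

\begin{lemma}\label{lem:round-guards}
For a scheduler with finite queue size $Q$, the assumption of Proposition~\ref{prop:count} holds with
\[
\varphi(c)=c\ln Q+rc\ln\frac qc+2G\ln(4k^2q).
\]
\end{lemma}

\begin{proof}
The function $\varphi$ is continuous and concave.
Let $X$ be a $(t-1)$-settled box and put $\theta=1/(2k^2q)$.
Let $L_v$ be the set of objects that belong to $Y_v$ for at least a fraction $\theta$ of the inputs in the current set~$X_v$.
Initially all groups are \emph{unmarked}.

\emph{Step 1.}
Repeat the following as long as possible.
Choose a processor $v$ in an unmarked group, a processor $u\ne v$, and an object $o\in L_u\cap L_v$.
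Restrict $X_u$ to the inputs with $o\in Y_u$, and $X_v$ to those with $o\in Y_v$.
Mark the group of $v$, and recompute $L_u$ and $L_v$.

After such a restriction, $v$ invokes and aborts on every input of the box.
Any other member of its group that invokes shares a guard with $v$ and aborts too.
Hence no member of a marked group commits in round $t$, on this box or on any sub-box.
There are at most $G$ repetitions, so the loss is at most $2G\ln(1/\theta)$.

From now on the sets $L_v$ are frozen.
Call $v$ a \emph{candidate} if its group is unmarked and $L_v\ne\emptyset$.
Since Step~1 has ended, the set $L_v$ of a candidate is disjoint from $L_u$ for every $u\ne v$.
If $L_v\neq\emptyset$, then $v$ invokes on at least a fraction $\theta$ of its inputs, so $L_v$ contains all guards of~$v$.
It follows that each group has at most one candidate.

\emph{Step 2.}
Restrict each $X_v$ to the inputs with $Y_v\subseteq L_v$.
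At most $kq$ objects are in use, so this removes at most a fraction $kq\theta=\frac1{2k}$ of~$X_v$.
Since $(1-\frac1{2k})^k\ge\frac12$, the total loss is at most $\frac qk\ln2\le G\ln2$.
Now a candidate commits whenever it invokes.
No other processor commits, because it either pauses or belongs to a marked group.

\emph{Step 3.}
For each candidate, keep either the inputs on which it pauses or those on which it invokes, whichever are more numerous.
The loss is at most $G\ln2$.
Let $\mathcal C$ be the set of candidates that now invoke, and let $c=|\mathcal C|$.

\emph{Step 4.}
For each $v\in\mathcal C$, fix the most frequent pair of serial number and type of the invoked transaction.
Put $\ell_{v,i}=|L_v\cap(\{i\}\times[q])|$.
There are at most $Q\prod_{i=1}^r\ell_{v,i}$ possible pairs.
The sets $L_v$ for $v\in\mathcal C$ are disjoint, so $\sum_{v\in\mathcal C}\ell_{v,i}\le q$ for each~$i$.
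By the inequality of arithmetic and geometric means, $\prod_{v\in\mathcal C}\ell_{v,i}\le(q/c)^c$.
The loss in this step is therefore at most $c\ln Q+rc\ln(q/c)$.

The resulting box is $t$-settled and has $c$ commits in round~$t$.
The first three steps together lose at most $2G\ln(2/\theta)=2G\ln(4k^2q)$.
\end{proof}

\begin{theorem}\label{thm:guards}
Let $q=\min\{n,\lfloor m/k\rfloor,\lfloor b/2\rfloor\}$ and $D=\lceil2/\rho\rceil$, and let $g$ be an integer with $1\le g\le\min\{k,q\}$.
Against an adversary of type $(\rho,b)$, every deterministic distributed scheduler has queue size
\[
Q\;\ge\;\Bigl(\frac q{eD}\Bigr)^{k-g+1}\,(4k^2q)^{-4D/g}.
\]
\end{theorem}

\begin{proof}
We may assume that $Q$ is finite.
Combine Proposition~\ref{prop:count} with Lemma~\ref{lem:round-guards} and divide by $q/D$ to obtain
\[
r\ln\frac qe\le\ln Q+r\ln D+\frac{2GD}q\ln(4k^2q).
\]
Substitute $r=k-g+1$ and $G\le2q/g$.
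\end{proof}

\begin{corollary}\label{cor:exp}
Consider any deterministic distributed scheduler for a balanced system.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\rho\ge400/k^2$ and $n\ge k^4$, then its queue size is at least $n^{k/8}$.
\item Let $\rho=\alpha/k$ for a constant $0<\alpha\le1$, and let $n=\lceil e^3D\rceil$.
As $k\to\infty$, its queue size is at least $e^k/k^{O(1)}$, which is $2^{\Omega(n)}$ and $2^{\Omega(\sqrt m)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases $q=n\ge k$ and $n\ge eD$.
Theorem~\ref{thm:guards} with $g=\lceil k/2\rceil$ gives
\[
Q\ge\Bigl(\frac n{eD}\Bigr)^{k/2}(4k^2n)^{-8D/k}.
\]
In case~(i), $\rho\le1$ implies $k\ge20$ and $D\le3/\rho\le k^2/128$.
Then $eD\le\sqrt n$ and $4k^2\le n$, so $Q\ge n^{k/4}\,n^{-k/8}$.
In case~(ii), the first factor is at least $e^k$ and $D/k=O(1)$.
Also $n=\Theta(k)$ and $m=\Theta(k^2)$.
\end{proof}

\section{A Scheduler with Polynomial Latency}
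\label{sec:poly}

We now show that polynomial latency is possible slightly below the rate $1/k^2$.
Let $w=k+1$, so that a transaction uses at most $w$ resources.

A transaction is invoked several times, in rounds given by hash functions.
A given transaction may abort every time, but we ensure that this happens to at most half of them.
The following lemma is applied to each resource separately, which is why the rate does not depend on~$m$.

\begin{lemma}\label{lem:hash}
Let $N\ge K$ and $H$ be positive integers, $M=24wK$, and $A=2\lceil\lg(16N/K)\rceil$.
There are functions $h_1,\dots,h_H\colon[N]\to[M]$ with the following property.
For all $S'\subseteq S\subseteq[N]$ with $|S|\le K$, at most
\[
\frac{H|S'|}{2w}+A|S|
\]
pairs $(x,j)\in S'\times[H]$ satisfy $h_j(x)=h_j(y)$ for some $y\in S\setminus\{x\}$.
\end{lemma}

\begin{proof}
Choose all values independently and uniformly.
Fix $S'\subseteq S$ with $\sigma=|S|\ge1$, and order $S$ so that the elements of $S'$ come last.
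Call a pair $(x,j)\in S'\times[H]$ a \emph{repeat} if $h_j(x)=h_j(y)$ for an earlier $y\in S$.

If a pair $(x,j)$ counted in the lemma is not a repeat, then $x$ is the first element of $S$ with its value of $h_j$.
The next element with this value lies in $S'$ and gives a repeat.
So the number of counted pairs is at most twice the number of repeats.
A violation of the bound thus requires at least
\[
\tau=\Bigl\lceil\frac{H|S'|}{4w}+\frac{A\sigma}2\Bigr\rceil
\]
repeats.

Expose the values in the chosen order.
Each pair is a repeat with conditional probability at most $\sigma/M$.
Hence a violation has probability at most
\[
\binom{H|S'|}{\tau}\Bigl(\frac\sigma M\Bigr)^\tau
\le\Bigl(\frac{4ew\sigma}M\Bigr)^\tau
\le\Bigl(\frac\sigma{2K}\Bigr)^\tau
\le\Bigl(\frac\sigma K\Bigr)^\sigma2^{-A\sigma/2}
\le\Bigl(\frac\sigma{16N}\Bigr)^\sigma ,
\]
where we used $\sigma\le K$ and $\tau\ge A\sigma/2\ge\sigma$.
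There are at most $(2eN/\sigma)^\sigma$ choices of $(S,S')$ with $|S|=\sigma$.
The total probability of a violation is at most $\sum_{\sigma\ge1}(e/8)^\sigma<1$.
\end{proof}

A \emph{block} is a set of transactions of one type at one processor.
It uses the same resources as its members, and it is \emph{finished} once they have all committed.
The procedures \textsc{Stage} and \textsc{Clear} are given in Figure~\ref{fig:procedures}.
Only blocks of size one are needed in this section.

\begin{figure}[t]
\hrule\medskip
\noindent\texttt{Procedure} \textsc{Stage}$(N,K,F)$, on blocks with distinct labels in $[N]$
\begin{enumerate}[nosep]
\item let $A=2\lceil\lg(16N/K)\rceil$, \ $B=AwF$, \ $H=4B$, \ $M=24wK$
\item let $h_1,\dots,h_H$ be fixed functions as in Lemma~\ref{lem:hash}
\item \texttt{for} each $(j,z)\in[H]\times[M]$ spend one round as follows:\\
\hspace*{1.5em}\texttt{if} exactly one unfinished block of $v$ has a label $x$ with $h_j(x)=z$\\
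\hspace*{1.5em}\texttt{then} invoke a pending transaction of this block \texttt{else} pause
\end{enumerate}
\medskip
\noindent\texttt{Procedure} \textsc{Clear}$(\Delta)$, on a set of transactions of load at most $\Delta$
\begin{enumerate}[nosep]
\item let $N=n\Delta$; make each transaction a block; label those of $v$ with distinct numbers from $(v-1)\Delta+1,\dots,v\Delta$
\item \texttt{for} $i=0,1,\dots,\lfloor\lg N\rfloor$ run \textsc{Stage}$(N,K_i,2)$, where $K_i=\min\{\Delta,\lfloor N/2^i\rfloor\}$
\end{enumerate}
\medskip\hrule
\caption{\label{fig:procedures}The two procedures, as executed by a processor~$v$.}
\end{figure}

\begin{lemma}\label{lem:stage}
Let $F$ be a positive integer and let $V$ be the set of unfinished blocks at the start of \textsc{Stage}$(N,K,F)$.
Suppose each of them has at most $B$ transactions, and each resource is used by at most $K$ of them.
Then the stage takes $96wBK$ rounds and leaves at most $|V|/F$ blocks unfinished.
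\end{lemma}

\begin{proof}
The number of rounds is $HM=96wBK$.
Identify blocks with their labels.
Call $(x,j)\in V\times[H]$ \emph{spoiled} if $h_j(x)=h_j(y)$ for another block $y\in V$ that shares a resource with~$x$.
Suppose $(x,j)$ is not spoiled and $x$ is unfinished in round $(j,h_j(x))$.
Then a transaction of $x$ is invoked in that round, because its processor has no competing block.
It commits, because no other invoked transaction shares an object with it.

Let $V'$ be the set of blocks left unfinished.
Each $x\in V'$ has fewer than $B$ unspoiled pairs, and so at least $3B$ spoiled ones.
For a resource $a$, let $V_a$ and $V'_a$ be the blocks of $V$ and of $V'$ that use~$a$.
Apply Lemma~\ref{lem:hash} to $V'_a\subseteq V_a$ and sum over~$a$.
Every block uses at most $w$ resources, so
\[
3B|V'|\le\sum_a\Bigl(\frac{H|V'_a|}{2w}+A|V_a|\Bigr)\le2B|V'|+Aw|V| .
\]
Hence $|V'|\le Aw|V|/B=|V|/F$.
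\end{proof}

\begin{lemma}\label{lem:clear}
There is an absolute constant $C$ such that \textsc{Clear}$(\Delta)$ commits any set of transactions of load at most $\Delta$ in at most $Cw^2\Delta\lg^2n$ rounds.
\end{lemma}

\begin{proof}
We show by induction that at most $N/2^i$ transactions remain before stage~$i$.
This holds for $i=0$.
If it holds for $i$, then the remaining transactions have load at most $K_i$, and Lemma~\ref{lem:stage} gives the claim for $i+1$.
So nothing remains after the last stage.

Stage $i$ takes $384w^2K_i\lceil\lg(16N/K_i)\rceil$ rounds.
There are $O(\log n)$ stages with $2^i\le n$.
Each has $K_i=\Delta$ and takes $O(w^2\Delta\log n)$ rounds.
If $2^i>n$, then $N/2^{i+1}\le K_i\le N/2^i$, so the stage takes at most $384w^2(i+5)N/2^i$ rounds.
These terms sum to $O(w^2\Delta\log n)$.
\end{proof}

\begin{theorem}\label{thm:poly}
There is an absolute constant $c_1>0$ such that, for all $n\ge2$, $m$, $k$, and $b$, some deterministic distributed scheduler has queue size at most $4b$ and latency $O(bk^2\log^2n)$ against every adversary of type $(\rho,b)$ with $\rho\le c_1/(k^2\lg^2n)$.
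\end{theorem}

\begin{proof}
By Lemma~\ref{lem:clear} and $w\le 2k$, procedure \textsc{Clear}$(2b)$ takes $T\le8Cbk^2\lg^2n$ rounds.
With $c_1=1/(8C)$ we have $\rho T+b\le2b$, so Proposition~\ref{prop:batch} applies.
\end{proof}

Consider balanced systems with $k\to\infty$ and $k^4\le n\le k^{O(1)}$.
By Theorem~\ref{thm:poly}, polynomial latency is possible at a rate $\Omega(1/(k^2\log^2k))$.
By Corollary~\ref{cor:exp}(i), it is impossible at rate $400/k^2$.

\section{A Scheduler for Rates of Order $1/k$}
\label{sec:block}

A stage serves blocks of $B$ transactions in the same time as blocks of one.
Once queues are somewhat longer than $P$, most transactions can be placed in such blocks.
This gives an upper bound close to that of Theorem~\ref{thm:every}.

Fix a positive integer $s$ and define
\begin{gather*}
F=\lceil n^{1/s}\rceil,\qquad B=2\lceil\lg(16n)\rceil\,wF,\qquad
\Delta_0=\Bigl\lceil BP\Bigl(1+\frac{kn}m\Bigr)\Bigr\rceil,\\
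K=\Bigl\lceil\frac{2b+w\Delta_0\lg^2n}{B}\Bigr\rceil,\qquad\Delta=KB .
\end{gather*}
This $B$ is the block size of \textsc{Stage}$(nK,K,F)$.
Procedure \textsc{Block-Clear} works on a set of transactions of load at most $\Delta$ and has three phases.

\begin{description}[nosep]
\item[Phase 1.]
Each processor $v$ forms as many disjoint blocks of exactly $B$ transactions as it can, and labels them with distinct numbers from $(v-1)K+1,\dots,vK$.
The processors run \textsc{Stage}$(nK,K,F)$ on these blocks $2s$ times.
\item[Phase 2.]
For $\Delta$ rounds the processors take turns in cyclic order.
In its turn, a processor invokes a pending transaction from one of its blocks, if it has any.
\item[Phase 3.]
The processors run \textsc{Clear}$(\Delta_0)$ on the transactions that were not placed in blocks.
\end{description}

\begin{lemma}\label{lem:block}
Procedure \textsc{Block-Clear} commits any set of transactions of load at most $\Delta$ in at most $(193+C)\,sw\Delta$ rounds.
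\end{lemma}

\begin{proof}
Each resource is used by at most $\Delta/B=K$ blocks, so there are at most $nK$ blocks.
By Lemma~\ref{lem:stage}, Phase~1 takes $192sw\Delta$ rounds and leaves at most $nK/F^{2s}\le K/n$ blocks unfinished.
They contain at most $\lfloor\Delta/n\rfloor$ transactions.
Every processor has at least this many turns in Phase~2, so all blocks get finished.

Outside the blocks, a processor has fewer than $B$ transactions of each type.
So at most $BP$ of these transactions use any one processor.
By symmetry, an object belongs to at most $kP/m$ types, so at most $nB\cdot kP/m$ of them use any one object.
Their load is thus at most $\Delta_0$.
By Lemma~\ref{lem:clear}, Phase~3 commits them in at most $Cw^2\Delta_0\lg^2n\le Cw\Delta$ rounds.
\end{proof}

\begin{theorem}\label{thm:block}
There is an absolute constant $c_2>0$ with the following property.
For all $n\ge2$, $m$, $k$, $b$, and every positive integer $s$, some deterministic distributed scheduler has queue size at most $2\Delta$ and latency $O(sk\Delta)$ against every adversary of type $(\rho,b)$ with $\rho\le c_2/(sk)$, where
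\[
\Delta=O\Bigl(b+k^2\,n^{1/s}\,P\Bigl(1+\frac{kn}m\Bigr)\log^3n\Bigr).
\]
\end{theorem}

\begin{proof}
Let $T$ be the duration of \textsc{Block-Clear} and put $c_2=1/(4(193+C))$.
Lemma~\ref{lem:block} gives $\rho T\le\Delta/2$, and $b\le\Delta/2$ by the choice of~$K$.
So Proposition~\ref{prop:batch} applies.
The estimate of $\Delta$ follows from $\Delta\le2b+w\Delta_0\lg^2n+B$.
\end{proof}

\begin{corollary}\label{cor:tight}
Fix $k$ and consider balanced systems with $n\to\infty$.
If $\rho=o(1)$ and $\rho=\omega(\log\log n/\log n)$, then the least queue size and the least latency of a deterministic distributed scheduler are both $P^{1\pm o(1)}$.
\end{corollary}

\begin{proof}
We have $P=\Theta(n^k)$.
In Theorem~\ref{thm:every}, $(k\ln n)^{O(k/\rho)}=n^{o(1)}$, which gives both lower bounds.
For the upper bounds, apply Theorem~\ref{thm:block} with $s=\lfloor c_2/(k\rho)\rfloor$.
Then $s\to\infty$ and $s=O(\log n)$, so the queue size and latency are at most $P\,n^{o(1)}$.
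\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ABK24}
R.~Adhikari, C.~Busch, and D.~R. Kowalski.
Stable blockchain sharding under adversarial transaction generation.
arXiv:2404.04438, 2024.

\bibitem{ABK25}
R.~Adhikari, C.~Busch, and D.~R. Kowalski.
Near-optimal stability for distributed transaction processing in blockchain sharding.
arXiv:2509.02421, 2025.

\bibitem{ALWZ}
R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang.
Improved bounds for the sunflower lemma.
\emph{Annals of Mathematics}, 194(3), 2021.

\bibitem{AFGZ}
M.~Andrews, A.~Fern\'andez, A.~Goel, and L.~Zhang.
Source routing and scheduling in packet networks.
\emph{Journal of the ACM}, 52(4), 2005.

\bibitem{BKRSW}
A.~Borodin, J.~Kleinberg, P.~Raghavan, M.~Sudan, and D.~P. Williamson.
Adversarial queuing theory.
\emph{Journal of the ACM}, 48(1), 2001.

\bibitem{BCKP}
C.~Busch, B.~S. Chlebus, D.~R. Kowalski, and P.~Poudel.
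Stable scheduling in transactional memory.
arXiv:2208.07359, 2022.

\bibitem{CRVW}
M.~Capalbo, O.~Reingold, S.~Vadhan, and A.~Wigderson.
Randomness conductors and constant-degree lossless expanders.
In \emph{Proc.\ STOC}, 2002.

\bibitem{CKR}
B.~S. Chlebus, D.~R. Kowalski, and M.~A. Rokicki.
Maximum throughput of multiple access channels in adversarial environments.
\emph{Distributed Computing}, 22(2), 2009.

\bibitem{CGJK}
V.~Cholvi, P.~Garncarek, T.~Jurdzi\'nski, and D.~R. Kowalski.
Optimal packet-oblivious stable routing in multi-hop wireless networks.
arXiv:1909.12379, 2019.

\bibitem{HPRSZ}
B.~Haeupler, S.~Patel, A.~Roeyskoe, C.~Stein, and G.~Zuzic.
Polylog-competitive deterministic local routing and scheduling.
arXiv:2403.07410, 2024.

\bibitem{IW}
R.~Impagliazzo and R.~Williams.
Communication complexity with synchronized clocks.
In \emph{Proc.\ CCC}, 2010.

\bibitem{KG}
J.~Koml\'os and A.~G. Greenberg.
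An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels.
\emph{IEEE Transactions on Information Theory}, 31(2), 1985.

\bibitem{Nisan}
N.~Nisan.
The communication complexity of approximate set packing and covering.
In \emph{Proc.\ ICALP}, 2002.

\bibitem{STT}
D.~Shah, D.~N.~C. Tse, and J.~N. Tsitsiklis.
Hardness of low delay network scheduling.
\emph{IEEE Transactions on Information Theory}, 57(12), 2011.

\end{thebibliography}

\end{document}
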